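# Round Complexity of Distributed Filter Design for Cooperative $\mathcal H_\infty$-type Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how many communication rounds $N$ cooperating estimators need to compute their filter gains from coupled linear matrix inequalities (LMIs). Suppose that the LMIs have a solution with entries bounded by $R$ and margin $\sigma$, and that adjacent estimators can exchange real numbers in both directions during the design. For fixed $R$, state dimension and LMI parameters, we give an algorithm that stops after $O(\log N/(\sigma\varepsilon))$ rounds. Its output satisfies all LMIs exactly, at a performance level within $\varepsilon$ of the best among solutions bounded by $R$. The message size is independent of $N$, and no network-wide averaging is used. For small $\sigma,\varepsilon$ and $N\ge(\sigma\varepsilon)^{-2}$, we prove a matching worst-case lower bound for deterministic algorithms, already for plants of order two.

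## I. Introduction

State estimation has been a basic tool of control engineering since the work of Kalman [1]. In a sensor network the task is shared by many estimators [2], none of which may be able to reconstruct the state alone. Ugrinovskii [3] showed that such estimators can be designed with guaranteed $\mathcal H_\infty$ consensus performance by solving coupled LMIs.

A network that has to reconfigure itself must solve these LMIs without a coordinator. Wu, Li, Ugrinovskii and Allgöwer [4] used the method of multipliers for this purpose. Their main result [4, Theorem 2] assumes a connected balanced graph and a controllability condition. It states that the local copies of the variables satisfy the local LMIs and agree in the limit. No rate is given, and a finite iterate need not solve the coupled LMIs. Moreover, when the performance is optimized, every iteration computes an exact network-wide average. This takes at least as many rounds as the diameter of the graph.

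Related synthesis schemes based on multipliers [5], [6] also reach agreement asymptotically. The interior-point method of [7] sweeps through a clique tree of the whole problem in each iteration. Cutting-plane consensus [8] handles unbalanced directed graphs, but every node works with the complete decision vector. Bounds that do not involve the diameter are known for linear programs. Packing or covering programs can be approximated in $O(\log N/\varepsilon)$ rounds with unbounded messages [9], and mixed packing-covering programs in $\mathrm{poly}(\log N/\varepsilon)$ rounds with short messages [10]. These results do not cover LMIs.

In this paper, we bound the round complexity of the design problem of [4] from both sides.

- With two-way communication, and given an entry bound $R$ and a feasibility margin $\sigma$, an exactly feasible design is found on any graph in $O(\log N/(\sigma\varepsilon))$ rounds. It is $\varepsilon$-optimal relative to the designs bounded by $R$. Theorem 1 gives the dependence on the remaining parameters.
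- On graphs of polynomial growth, such as rings and grids, $N$ drops out of this bound (Corollary 1).
- With one-way communication, the conclusion of [4, Theorem 2] holds for every feasible instance on a strongly connected graph, and agreement is exact after finitely many steps (Corollary 2).
- For small $\sigma,\varepsilon$ and $N\ge(\sigma\varepsilon)^{-2}$, the order $\log N/(\sigma\varepsilon)$ is optimal among deterministic algorithms, even for instances that satisfy the assumptions of [4] (Theorem 2).

Our iteration borrows the reweighted quadratic regularizer of Sherman [11], refined by Jambulapati and Tian [12], and an extrapolation step in the spirit of [13]. The methods of [11], [12] minimize a maximum of $m$ linear functions in about $\log m/\varepsilon$ iterations, but they normalize their weights over all constraints, which is a global operation. We remove this normalization without assuming that the optimal value is known. We then restore exact feasibility by a local version of the standard device of mixing with a strictly feasible point. The lower bound uses high-girth graphs as in [14], and the edge subdivision of Faour, Fuchs and Kuhn described in [15]. The new step there is to realize such a construction within the filter LMIs.

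Section II recalls the estimation problem. Section III presents the algorithm and its analysis, Section IV constructs the worst-case example, and Section V contains concluding remarks.

## II. Preliminaries and Background

### A. Notation

Inequalities between symmetric matrices refer to the semidefinite order. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector or the spectral norm of a matrix, and $\|\cdot\|_2$ is the norm of $\mathcal L_2[0,\infty)$. A tuple of scalars and matrices is *$R$-bounded* if all its entries lie in $[-R,R]$. Logarithms are natural.

### B. Communication graphs

Let $\mathcal G$ be a directed graph on $\{1,\dots,N\}$ without loops or isolated nodes. An edge $(j,k)$ means that estimator $k$ uses the estimate of $j$. The set of such $j$ is $\mathcal N_k$, and $p_k,q_k$ are the in-degree and out-degree of $k$. The graph is *balanced* if $p_k=q_k$ for all $k$.

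Adjacency, distances and balls refer to the underlying undirected graph. Unless stated otherwise, in one *round* of the design every node may send a message to each adjacent node. As in [4], messages consist of real numbers and local convex programs are solved exactly.

### C. Distributed $\mathcal H_\infty$ estimation and LMI conditions

The plant, measurements and estimators are

$$\dot x=Ax+B\xi,\qquad y_k=C_kx+D_k\xi+\bar D_k\eta_k,$$

$$\dot{\hat x}_k=A\hat x_k+L_k(y_k-C_k\hat x_k)+K_k\sum_{j\in\mathcal N_k}(\hat x_j-\hat x_k),\qquad \hat x_k(0)=0.$$

Here $x\in\mathbb R^n$, the disturbances $\xi,\eta_k$ are in $\mathcal L_2$, and $E_k=D_kD_k^\top+\bar D_k\bar D_k^\top>0$. Put $e_k=x-\hat x_k$ and $\Psi=\frac1N\sum_k\sum_{j\in\mathcal N_k}\|\hat x_j-\hat x_k\|^2$.

For given parameters $\alpha_k,\rho>0$, define

$$\pi_k=\frac{2\alpha_k}{q_k+1},\qquad \tilde A_k=A+\alpha_kI-BD_k^\top E_k^{-1}C_k,\qquad \tilde B_k=[B\ \ 0]-BD_k^\top E_k^{-1}[D_k\ \ \bar D_k].$$

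Node $k$ holds a tuple $Y_k=(\gamma^k,F_k,X_k^k,(X_j^k)_{j\in\mathcal N_k})$. It consists of a scalar, an $n\times n$ matrix and symmetric $n\times n$ matrices. Let $\mathcal A_k(Y_k)$ be the block-diagonal matrix with blocks

$$
\begin{bmatrix}Q_k&X_k^k\tilde B_k\\ *&-\gamma^kI\end{bmatrix},\quad
\begin{bmatrix}-\pi_kX_k^k&[F_k-I\ \cdots\ F_k-I]\\ *&-\operatorname{diag}_{j\in\mathcal N_k}(\pi_jX_j^k)\end{bmatrix},\quad
\begin{bmatrix}-\rho X_k^k&-F_k^\top\\ -F_k&-X_k^k\end{bmatrix},\tag{1}
$$

where

$$Q_k=X_k^k\tilde A_k+\tilde A_k^\top X_k^k-\gamma^kC_k^\top E_k^{-1}C_k+(p_k+q_k)I-p_k(F_k+F_k^\top).$$

The map $\mathcal A_k$ is affine, nonincreasing in $\gamma^k$, and known to node $k$.

We call $Y=(Y_1,\dots,Y_N)$ a *design* if $X_j^k=X_j^j=:X_j$ on every edge $(j,k)$ and $\mathcal A_k(Y_k)<0$ for all $k$. Its *level* is $\gamma=\max_k\gamma^k$. A design remains a design when all $\gamma^k$ are raised to $\gamma$. The conditions are then exactly the three LMIs of [4] divided by $\beta=1/\gamma$, the matrix variables of [4] being $\beta X_k$ and $\beta F_k$.

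The next statement is the dissipativity argument of [3]. We repeat it to show that the nodes need not agree on $\gamma$.

**Proposition 1.** *Given a design of level $\gamma$, let*

$$K_k=X_k^{-1}F_k,\qquad L_k=(\gamma^kX_k^{-1}C_k^\top+BD_k^\top)E_k^{-1},\qquad P=\frac1{N\gamma}\sum_kX_k.$$

*Then the undisturbed errors decay exponentially, and for some $c>0$,*

$$\int_0^\infty\Psi\,dt+\frac cN\sum_k\|e_k\|_2^2\le\gamma\Big(x(0)^\top Px(0)+\|\xi\|_2^2+\frac1N\sum_k\|\eta_k\|_2^2\Big).$$

*Proof.* Let $\zeta_k=(\xi,\eta_k)$, $\mathcal D_k=[D_k\ \ \bar D_k]$ and $V_k=e_k^\top X_ke_k$. Then

$$X_k\dot e_k=X_k(\tilde A_k-\alpha_kI)e_k-\gamma^kC_k^\top E_k^{-1}(C_ke_k+\mathcal D_k\zeta_k)+X_k\tilde B_k\zeta_k+F_k\sum_{j\in\mathcal N_k}(e_j-e_k).$$

Complete the square in $\zeta_k$, using $\tilde B_k\mathcal D_k^\top=0$. The Schur complement of the first block in (1) gives, for some $c>0$,

$$\dot V_k\le-(c+p_k+q_k)\|e_k\|^2-2\alpha_kV_k+2e_k^\top F_k\sum_{j\in\mathcal N_k}e_j+\gamma^k\|\zeta_k\|^2.$$

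The second block gives $2e_k^\top(F_k-I)\sum_{j\in\mathcal N_k}e_j\le\pi_kV_k+\sum_{j\in\mathcal N_k}\pi_jV_j$. These right-hand sides sum over $k$ to $\sum_k2\alpha_kV_k$. Hence

$$\sum_k\dot V_k\le-c\sum_k\|e_k\|^2-N\Psi+\gamma\sum_k\|\zeta_k\|^2,$$

and both claims follow. ∎

**Assumption 1.** There is an $R$-bounded design with $\mathcal A_k(Y_k)\le-\sigma I$ for all $k$, where $\sigma>0$. The nodes know $R$, $\sigma$, $N$ and a common bound $\bar\pi\ge\max\{1,\pi_1,\dots,\pi_N\}$.

The first block in (1) shows that $\sigma\le R$. Let $\gamma^*$ be the infimum of the levels of all designs, and let $\gamma_R\le R$ be the infimum over $R$-bounded designs. Clearly $\gamma_R\downarrow\gamma^*$ as $R\to\infty$.

**Remark 1.** Every feasible instance admits some $R$ and $\sigma$, although they may deteriorate along a family of growing networks. If all pairs $(\tilde A_k,\tilde B_k)$ are controllable, then [4, Theorem 1] states that the solutions of the undivided LMIs form a bounded set. Those with $\beta\ge1/(2\gamma^*)$ stay bounded after division by $\beta$. In that case $\gamma_R=\gamma^*$ for all large $R$.

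## III. Local Calculation of Filter Gains

We replace asymptotic agreement by the following requirement.

**Problem 1.** Given $0<\varepsilon\le R$, let each node $k$ output a tuple $Y_k$ after finitely many rounds, such that $Y$ is a design of level at most $\gamma_R+\varepsilon$.

For $s\in\{0,\sigma\}$, define the compact convex sets

$$\Omega_k(s)=\{Y_k:\ Y_k\text{ is }R\text{-bounded},\ \mathcal A_k(Y_k)\le-sI\},\qquad\Omega(s)=\prod_k\Omega_k(s).$$

The *mismatches* of an edge $(j,k)$ are the linear forms $\pm(\gamma^k-\gamma^j)$ and $\pm(X_j^k-X_j^j)_{ab}$, $1\le a,b\le n$. A mismatch *belongs* to both ends of its edge. Let $v_k(Y)\ge0$ be the largest value at $Y$ of a mismatch belonging to $k$.

The design uses a subroutine for the problem

$$\ell^*=\min_{u\in\mathcal Y}\max_i\ell_i(u).\tag{2}$$

Here $\mathcal Y$ is a nonempty compact convex set of $1$-bounded vectors. There are at most $m$ forms $\ell_i(u)=\sum_la_{il}u_l$, each with $\sum_l|a_{il}|\le1$. Put

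$$\langle u,z\rangle_i=\sum_l|a_{il}|u_lz_l,\qquad |z|_i^2=\langle z,z\rangle_i,\qquad\lambda=\tfrac1{20}.$$

**Algorithm 1: Solution of (2) to accuracy $\delta\in(0,1]$**

Start at the point of $\mathcal Y$ of least norm. Run one phase for each $\tau=2^{-1},\dots,2^{-J}$, where $J$ is minimal with $2^J\ge40\log(3m)/\delta$.

A phase sets $u_0=z_0=z_{-1}$ equal to the current point and uses the weights

$$w_{i,t}=e^{\lambda\ell_i(u_t)/\tau},\qquad c_{i,t}=1-\tfrac\lambda2|z_t|_i^2,\qquad g_{i,t}=w_{i,t}\,c_{i,t-1}\big(1+\lambda\ell_i(z_{t-1}-u_t)\big).$$

For $t=0,\dots,4/\tau-1$:

1. Set $u_{t+1}=u_t+\tau(z_t-u_t)$.
2. Let $z_{t+1}$ be the least-norm minimizer over $z\in\mathcal Y$ of
$$\sum_i\Big(\tfrac12w_{i,t+1}|z|_i^2-w_{i,t}\langle z_t,z\rangle_i+g_{i,t+1}\ell_i(z)\Big).\tag{3}$$

The phase ends with the current point $u_{4/\tau}$.

**Algorithm 2: Filter design**

Put $M=8n\bar\pi R/\sigma$ and $m=8n^2N^2$.

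1. Run Algorithm 1 on $\Omega(\sigma)/R$ with $\delta=1/M$ and the forms $\Delta/2$, where $\Delta$ ranges over all mismatches. Let $Y^\circ$ be $R$ times the result.
2. Run Algorithm 1 on $\Omega(0)/R$ with $\delta=\varepsilon/(2R(2M+1))$ and the forms $(\gamma^k+M\Delta)/(2M+1)$, for all $k$ and all $\Delta$ belonging to $k$. Let $Y$ be $R$ times the result.
3. Set $s_k=\max\{\varepsilon,Mv_k(Y)\}/(2R)$. Repeat $\lceil(M+1)\log(2R/\varepsilon)\rceil$ times, simultaneously at all nodes,
$$s_k\leftarrow\max\Big\{s_k,\ \frac M{M+1}\max_{j\text{ adjacent to }k}s_j\Big\}.$$
4. Form $\hat Y_k=(1-s_k)Y_k+s_kY_k^\circ$. Overwrite each copy $\hat X_j^k$ by $\hat X_j^j$, and output the result.

**Remark 2.** In both calls, $\mathcal Y$ is a product of local sets, and (3) is a sum of functions of single coordinates. Thus (3) splits into one convex quadratic program with LMI constraints per node, as in [4]. Every form involves only the two ends of one edge. An iteration therefore takes one round, in which one scalar and one symmetric matrix from $z_t$ cross each edge in each direction. From these data, both ends update the relevant coordinates of $u_t$ and the weights.

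The analysis rests on two lemmas.

**Lemma 1.** *Algorithm 1 takes at most $640\log(3m)/\delta$ iterations and returns $u\in\mathcal Y$ with $\max_i\ell_i(u)\le\ell^*+\delta$.*

*Proof.* Let $u^*$ solve (2), and put $f(u)=\max_i\ell_i(u)-\ell^*\in[0,2]$. The Cauchy–Schwarz inequality gives $|\ell_i(z)|\le|z|_i$ for all $z$, and $|z|_i\le1$ on $\mathcal Y$.

Fix a phase. Multiplying all $w_{i,t}$ by one positive constant does not change the iterates. In the analysis we may therefore take

$$w_{i,t}=e^{\lambda(\ell_i(u_t)-\ell^*)/\tau}.$$

Put $d_{i,t}=\lambda\ell_i(z_t-u_t)$ and $r_{i,t}=|z_t-z_{t-1}|_i$. Then

$$w_{i,t+1}=w_{i,t}e^{d_{i,t}},\qquad|d_{i,t}|\le0.1,\qquad r_{i,t}\le2,\qquad0.975\le c_{i,t}\le1.$$

Define

$$\Phi_t=\sum_i\Big[w_{i,t}\Big(1+\tfrac\lambda2|z_t|_i^2-\lambda\langle z_t,u^*\rangle_i+\tfrac\lambda5r_{i,t}^2\Big)+g_{i,t}d_{i,t}\Big].$$

The expression in parentheses lies in $[0.975,1.115]$. Together with the definition of $g_{i,t}$, this yields

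$$0.87\,w_{i,t}\le g_{i,t}\le1.1\,w_{i,t},\qquad0.86\sum_iw_{i,t}\le\Phi_t\le1.23\sum_iw_{i,t}.\tag{4}$$

*One iteration.* Drop the indices $i,t$ and mark the times $t\pm1$ by superscripts $\pm$. Optimality of $z^+$ in (3) means

$$\sum_i\big[\langle w^+z^+-wz,\,u^*-z^+\rangle+g^+\ell(u^*-z^+)\big]\ge0.$$

Add $\lambda$ times this sum to $\Phi^+-\Phi$, and use the identities

$$-\tfrac12w^+|z^+|^2-\tfrac12w|z|^2+w\langle z,z^+\rangle=-\tfrac12(w^+-w)|z^+|^2-\tfrac12w(r^+)^2$$

and $\lambda\ell(u^*-z^+)+d^+=\lambda\ell(u^*-u^+)$. We obtain

$$\Phi^+-\Phi\le\sum_iw\Big[\Theta+\Big(\tfrac\lambda5e^d-\tfrac\lambda2\Big)(r^+)^2-\tfrac\lambda5r^2\Big]+\lambda\sum_ig^+\ell(u^*-u^+),\tag{5}$$

where $\Theta=c^+(e^d-1)-gd/w$.

Let $d'=\lambda\ell(z-z^-)$. Then $|d'|\le\lambda r$ and $g/w=c^-(1+d-d')$, so

$$\Theta=(c^+-c^-)(e^d-1)+c^-(e^d-1-d-d^2+d'd).$$

We have $|c^+-c^-|\le\lambda(r^++r)$, $|e^d-1|\le1.1|d|$ and $e^d-1-d\le0.52d^2$. Hence

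$$\Theta\le\lambda|d|(1.1r^++2.1r)-0.45d^2\le\frac{\lambda^2(1.1r^++2.1r)^2}{1.8}\le\frac\lambda5\big((r^+)^2+r^2\big).$$

Since $(1+e^{0.1})/5<1/2$, the square bracket in (5) is nonpositive. Also $\lambda\ell(u^*-u^+)\le-\tau\log w^+$. Therefore

$$\Phi_{t+1}+\tau\sum_ig_{i,t+1}\log w_{i,t+1}\le\Phi_t.\tag{6}$$

*One phase.* Put $\varphi_t=\log(\Phi_t/(2m))$. By (4),

$$\varphi_t\le\lambda f(u_t)/\tau\le\varphi_t+\log(3m).\tag{7}$$

Let $\bar g=\sum_ig_{i,t+1}$, so that $\bar g\ge0.7\Phi_{t+1}$. By (4) and the convexity of $s\log s$,

$$\sum_ig_{i,t+1}\log w_{i,t+1}\ge\bar g\log\frac{\bar g}{1.1m}\ge\bar g\,\varphi_{t+1}.$$

Suppose $\varphi_{t+1}>0$. Then (6) gives $\Phi_{t+1}(1+0.7\tau\varphi_{t+1})\le\Phi_t$. By (7) we have $\tau\varphi_{t+1}\le0.1$, and $\log(1+0.7s)\ge s/2$ on $[0,0.1]$. Thus $(1+\tau/2)\varphi_{t+1}\le\varphi_t$.

It follows that $\varphi_t\le(1+\tau/2)^{-t}\max\{\varphi_0,0\}$ for all $t$. Since $(1+\tau/2)^{4/\tau}\ge4$, inequality (7) gives

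$$f(u_{4/\tau})\le\tfrac14f(u_0)+20\tau\log(3m).$$

*All phases.* By induction, $f\le40\cdot2^{-j}\log(3m)$ after phase $j$. For $j=J$ this is at most $\delta$. The number of iterations is less than $8\cdot2^J\le640\log(3m)/\delta$. ∎

The point $Y$ of step 2 may still have large mismatches, but only at nodes where $\gamma^k$ is well below $\gamma_R$. The next lemma uses this reserve to repair them, although no node knows $\gamma_R$.

**Lemma 2.** *Suppose that $Y^\circ\in\Omega(\sigma)$ and $Y\in\Omega(0)$ satisfy, for all $k$,*

$$v_k(Y^\circ)\le2R/M,\qquad\gamma^k+Mv_k(Y)\le\gamma_R+\varepsilon/2,\tag{8}$$

*where $\gamma^k$ is the scalar in $Y_k$. Then steps 3 and 4 of Algorithm 2 produce a design of level at most $\gamma_R+\varepsilon$.*

*Proof.* Put $h_k=\gamma_R+\varepsilon/2-\gamma^k$. Since $\gamma^k\ge0$, we have $Mv_k(Y)\le h_k\le2R$. For adjacent $j,k$,

$$h_j\le h_k+v_k(Y)\le(1+1/M)h_k.$$

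Consequently the bounds

$$\frac\varepsilon{2R}\le s_k\le\frac{\max\{\varepsilon,h_k\}}{2R}\le1\tag{9}$$

hold initially and are preserved by step 3.

After $t$ repetitions, $s_k$ is the maximum of $(M/(M+1))^{\operatorname{dist}(j,k)}s_j^{\rm initial}$ over all $j$ within distance $t$ of $k$. For the chosen number of repetitions, more distant nodes would contribute at most $\varepsilon/(2R)$. So step 3 ends at a fixed point. For adjacent $j,k$ we then have

$$|s_j-s_k|\le s_k/M,\qquad v_k(Y)\le2Rs_k/M.\tag{10}$$

For an edge $(j,k)$, before the copies are overwritten,

$$\hat X_j^k-\hat X_j^j=(1-s_k)(X_j^k-X_j^j)+s_k(X_j^{\circ k}-X_j^{\circ j})+(s_k-s_j)(X_j^{\circ j}-X_j^j).$$

By (8) and (10), each of the three terms has entries of modulus at most $2Rs_k/M$. Therefore

$$\pi_j\|\hat X_j^k-\hat X_j^j\|\le6n\bar\pi Rs_k/M=\tfrac34s_k\sigma.$$

Since $\mathcal A_k$ is affine, $\mathcal A_k(\hat Y_k)\le-s_k\sigma I$ before the overwriting. The overwriting changes only the diagonal blocks $-\pi_j\hat X_j^k$ in (1). The output thus satisfies $\mathcal A_k\le-\frac14s_k\sigma I<0$ and is a design.

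Finally, (9) gives $\hat\gamma^k\le\gamma^k+s_kR\le\gamma^k+h_k+\varepsilon/2=\gamma_R+\varepsilon$. ∎

**Theorem 1.** *Under Assumption 1, and with two-way communication between adjacent nodes, Algorithm 2 solves Problem 1 in at most*

$$C\,\frac{n\bar\pi R^2}{\sigma\varepsilon}\,\log(nN)$$

*rounds, where $C$ is an absolute constant. Every message consists of $O(n^2)$ real numbers.*

*Proof.* Each edge has at most $4n^2$ mismatches, so both calls of Algorithm 1 involve at most $m$ forms. The absolute values of the coefficients of each form sum to at most one.

Raise all $\gamma^k$ in the design of Assumption 1 to its level. This gives a point of $\Omega(\sigma)$ at which every mismatch vanishes, so $\ell^*\le0$ in step 1. Applying the same operation to any $R$-bounded design shows that $\ell^*\le\gamma_R/(R(2M+1))$ in step 2. Lemma 1 now yields (8), and Lemma 2 proves correctness.

By Remark 2, the number of rounds is at most

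$$640\log(3m)\Big(M+\frac{2R(2M+1)}\varepsilon\Big)+(M+1)\log\frac{2R}\varepsilon+3,$$

which has the stated order. ∎

The proof remains valid if the nodes use an upper bound for $N$. In fact, only the size of a neighborhood matters. Let $T(V)$ be the number of rounds of Algorithm 2 when $m=8n^2V^2$ is used.

**Corollary 1.** *In the setting of Theorem 1, suppose that every ball of radius $T(V)+2$ has at most $V$ nodes. Then Algorithm 2 with $m=8n^2V^2$ solves Problem 1.*

*In particular, suppose that balls of radius $r\ge1$ have at most $(c_0r)^{d_0}$ nodes, with $c_0,d_0$ known. Then $O(\kappa\log\kappa)$ rounds suffice, where $\kappa=8n\bar\pi R^2/(\sigma\varepsilon)$ and the constant depends only on $c_0,d_0$.*

*Proof.* Fix $k$. Consider the run restricted to the ball of radius $T(V)+2$ around $k$. It keeps the sets $\Omega_j(s)$ of the nodes in the ball and the mismatches of the edges inside it.

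Restrictions of global designs give the same upper bounds on $\ell^*$ as before. All edges at $k$ are present. The proofs above therefore give $\mathcal A_k<0$ and $\hat\gamma^k\le\gamma_R+\varepsilon$ for the output of $k$ in this run. Node $k$ and its adjacent nodes cannot distinguish this run from the full one within $T(V)$ rounds, which proves the first claim.

For the second claim, note that $T(V)=O(\kappa\log(nV))$ and $\kappa\ge8n$. Take $V=\lceil\kappa^{C'}\rceil$ with $C'$ large in terms of $c_0,d_0$. ∎

We next return to the one-way communication of [4] and drop Assumption 1.

**Corollary 2.** *Let $\mathcal G$ be strongly connected, let messages travel only in the direction of the edges, and suppose that a design exists. Without knowing $N,R,\sigma$ or $\bar\pi$, the nodes can generate tuples $Y_k(t)$ such that:*

1. *$\mathcal A_k(Y_k(t))<0$ for all $k$ and $t$;*
2. *from some finite time on, $Y(t)$ is a design with $\gamma^1(t)=\dots=\gamma^N(t)$;*
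3. *its level tends to $\gamma^*$.*

*Proof.* Each node starts from any solution of its own inequality $\mathcal A_k<0$. In epoch $i=1,2,\dots$, run Algorithm 2 with $2^i$ in place of $N,R,\bar\pi$, and with $\sigma=\varepsilon=2^{-i}$. Simulate each two-way round by $2^i$ rounds of flooding. Afterwards, run $2^i$ rounds of maximum consensus on the $\gamma^k$. A node with an empty local set or a missing message substitutes zeros.

At the end of an epoch, node $k$ adopts the result as $Y_k(t)$ only if it satisfies $\mathcal A_k<0$. This ensures the first property. For all large $i$, the guessed bounds are valid and all messages arrive. By Theorem 1, the epoch then produces a design with common level at most $\gamma_{2^i}+2^{-i}$, which tends to $\gamma^*$. ∎

Connected balanced graphs are strongly connected. Dividing the matrices in $Y_k(t)$ by $\gamma^k(t)$ and putting $\beta^k=1/\gamma^k$ therefore gives the conclusion of [4, Theorem 2], with agreement reached in finite time. The flooded messages in Corollary 2 may be larger than those in Theorem 1.

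## IV. Worst-Case Example

We now construct networks on which the order in Theorem 1 cannot be improved. Let $\nu>0$ be a sufficiently small absolute constant. Constants hidden in $O(\nu)$ are absolute and do not depend on $\nu$. Take $\sigma,\varepsilon$ sufficiently small in terms of $\nu$, and put

$$d=\lceil6/\nu\rceil,\qquad\gamma_0=\varepsilon/\nu\le1,\qquad\omega=100\sigma\gamma_0,\qquad\Lambda=\lfloor\nu/\omega\rfloor\ge1.$$

The graph will be balanced, and the data are

$$n=2,\quad A=0,\quad B=bI,\quad D_k=0,\quad\bar D_k=I,\quad C_k=(S_k/\gamma_0)^{1/2},\quad\rho=400.$$

All pairs $(\tilde A_k,\tilde B_k)$ are controllable when $b>0$. Write $U_k=\pi_kX_k$, $G_k=F_k-I$ and $\theta_k=\gamma^k/\gamma_0$. By Schur complements, a design is characterized by $U_k>0$, $\gamma^k>0$ and

$$(p_k+1)U_k-\theta_kS_k+b^2X_k^2/\gamma^k<p_k(G_k+G_k^\top),\tag{11}$$

$$G_k\Big(\sum_{j\in\mathcal N_k}U_j^{-1}\Big)G_k^\top<U_k,\tag{12}$$

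$$F_k^\top U_k^{-1}F_k<\rho\,\pi_k^{-2}U_k.\tag{13}$$

We use three types of nodes, with $\mathbf 1=(1,1)^\top$.

| Type | $p_k=q_k$ | $\pi_k$ | $S_k$ |
|---|---|---|---|
| relay | $1$ | $1$ | $\omega I$ |
| switch | $2$ | $1$ | $4\,\mathbf 1\mathbf 1^\top$ |
| limiter with cap $Z$ | $1$ or $d$ | $20d/\nu$ | $(p_k+1)(1+\nu)Z+2p_kI$ |

Define

$$W_1=\begin{bmatrix}2&0\\1&1\end{bmatrix},\quad W_2=\begin{bmatrix}1&1\\0&2\end{bmatrix},\quad H_1=W_1W_1^\top=\begin{bmatrix}4&2\\2&2\end{bmatrix},\quad H_2=W_2W_2^\top=\begin{bmatrix}2&2\\2&4\end{bmatrix}.$$

Both $H_i$ have eigenvalues $3\pm\sqrt5$. Hence $H_1^{-1}\le7H_2^{-1}$ and $H_2^{-1}\le7H_1^{-1}$.

By a theorem of Erdős and Sachs [16], for $d,g\ge3$ there is a $d$-regular graph of girth at least $g$ with at most $4d^g$ vertices. Take a component of its bipartite double cover. For each integer $r\ge1$, this gives a connected $d$-regular bipartite graph $\mathcal B$ of girth greater than $2r$ with at most $8d^{2r+1}$ vertices. Call its sides $1$ and $2$.

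Build $\mathcal G$ from $\mathcal B$ as follows.

- Each vertex of $\mathcal B$ becomes a limiter of degree $d$, called a *hub*.
- Each edge of $\mathcal B$ becomes a switch.
- From each switch, a directed path through $\Lambda$ relays leads to each of its two hubs.
- From each of these hubs, a directed return path through $\Lambda$ limiters with cap $2I$ leads back to the switch.

The graph $\mathcal G$ is connected and balanced, and it has at most $30d^{2r+2}\Lambda$ nodes.

A hub on side $i$ is either *active*, with cap $(1+3\nu)dH_i^{-1}$, or *passive*, with cap $2dI$. Every cap satisfies $I\le Z\le2dI$ and has condition number at most $7$.

In the instance $\mathcal I_{\rm all}$, all hubs are active. For a hub $o$, the instance $\mathcal I_o$ has as active hubs exactly those within $\mathcal B$-distance $r$ of $o$. The idea is that a switch can supply approximately $H_1$ or $H_2$, but not both.

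**Lemma 3.** *For every $b$, the instance $\mathcal I_{\rm all}$ has no design of level at most $(1+\nu)\gamma_0$.*

*Proof.* Suppose there is one, so that $\theta_k\le1+\nu$ for all $k$. We may discard the nonnegative term $b^2X_k^2/\gamma^k$ in (11).

*Relays.* Let $j$ be the in-neighbor of a relay $k$. From $(G_k-U_j)U_j^{-1}(G_k-U_j)^\top\ge0$ and (12), we get $G_k+G_k^\top<U_k+U_j$. Then (11) gives $U_k<U_j+2\omega I$. Along a whole relay path, $U$ therefore increases by at most $2\nu I$.

*Limiters.* By (13), $\|U_k^{-1/2}F_kU_k^{-1/2}\|<\nu/d$, so $F_k+F_k^\top\le2\nu U_k$. Inequality (11) gives

$$(p_k+1)(1-2\nu)U_k\le(p_k+1)(1+\nu)^2Z+2p_k\nu I.$$

Since $Z\ge I$, it follows that $U_k\le(1+O(\nu))Z$. Hence $\|F_k\|\le(\nu/d)\|U_k\|=O(\nu)$ and $\|G_k^{-1}+I\|=O(\nu)$. Using (12) and the bound on the condition number of $Z$, we obtain

$$\sum_{j\in\mathcal N_k}U_j^{-1}\le G_k^{-1}U_kG_k^{-\top}\le(1+O(\nu))Z.\tag{14}$$

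*Switches.* Both in-neighbors of a switch satisfy $U_j\le(2+O(\nu))I$. Thus (12) gives $G_kG_k^\top\le(1+O(\nu))U_k$. For a unit vector $a$ and $s=a^\top U_ka$, inequality (11) implies

$$3s-4(1+\nu)(\mathbf 1^\top a)^2<4(1+O(\nu))\sqrt s.$$

For $a=(1,1)^\top/\sqrt2$ and small $\nu$, this forces $s<6$, because $18-8>4\sqrt6$. For $a=(1,-1)^\top/\sqrt2$ it forces $s<1.8$, because $16/9<1.8$. So $\operatorname{tr}U_k<7.8$ at every switch.

*Averaging.* At a hub $k$ on side $i$, the matrix arithmetic–harmonic mean inequality and (14) give

$$\frac1d\sum_{j\in\mathcal N_k}U_j\ge d\Big(\sum_{j\in\mathcal N_k}U_j^{-1}\Big)^{-1}\ge(1-O(\nu))H_i.$$

The mean of $U$ over the $d$ switches of this hub is therefore at least $H_i-O(\nu)I$. Every switch has exactly one hub on each side. Hence the mean $\bar U$ over all switches satisfies $\bar U\ge H_i-O(\nu)I$ for both $i$. Both diagonal entries of $\bar U$ are then at least $4-O(\nu)$, which contradicts $\operatorname{tr}\bar U<7.8$. ∎

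**Lemma 4.** *For sufficiently small $b>0$, every instance $\mathcal I_o$ satisfies Assumption 1 with $R=5$, margin $\sigma$ and $\bar\pi=20d/\nu$. Moreover, $\gamma_R\le\gamma_0$.*

*Proof.* First let $b=0$. Set all $\gamma^k$ equal to $\gamma\in\{\gamma_0,1\}$, and put $\theta=\gamma/\gamma_0\ge1$. Then $\theta\omega\le100\sigma\le1$.

Assign each edge of $\mathcal B$ to its endpoint nearer to $o$, which is unique because $\mathcal B$ is bipartite. An active hub has at most one neighbor in $\mathcal B$ nearer to $o$, since otherwise $\mathcal B$ would contain a cycle of length at most $2r$. So each active hub is assigned at least $d-1$ of its edges.

Choose the variables as follows.

- At a limiter, take $U_k=Z$ and $F_k=0$.
- At a switch assigned to a hub on side $i$, take $U_k=(1-\nu)H_i$ and $G_k=(1-\nu)W_i$.
- At the relays on both paths leaving this switch, take $U_k=(1-\nu)H_i$ and $G_k=(1-\theta\omega/24)U_k$.

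All tuples are $5$-bounded. Inequality (13) is immediate at limiters. At other nodes it follows from $\|F_k\|\le7$ and $U_k\ge I/2$.

At a switch, (12) reads $(1-\nu)^2H_i<(1-\nu)H_i$. For $i=1$, inequality (11) follows from

$$3H_1-2(W_1+W_1^\top)=4\,\mathbf 1\mathbf 1^\top-\operatorname{diag}(0,2),\qquad4\nu\mathbf 1\mathbf 1^\top+(1-\nu)\operatorname{diag}(0,2)>0.$$

The case $i=2$ is symmetric.

At a limiter, (11) holds with slack at least $(p_k+1)\nu Z$, and (12) reads $\sum_jU_j^{-1}<Z$. On return paths this holds because $U_j\ge I$. At passive hubs it holds because $U_j>I/2$. At an active hub on side $i$,

$$\sum_{j\in\mathcal N_k}U_j^{-1}\le\frac{d+6}{1-\nu}H_i^{-1}<(1+3\nu)dH_i^{-1}.$$

At a relay, $Q_k=\frac{\theta\omega}{12}U_k-\theta\omega I\le-\frac{\theta\omega}2I$. The second block of (1) is at most $-\frac{\theta\omega}{48}I$.

We thus have a design for both values of $\gamma$. For $\gamma=1$ we have $\theta\omega=100\sigma$, so the first two blocks at relays have margin at least $2\sigma$. All other blocks have margins bounded below in terms of $\nu$ alone, hence also at least $2\sigma$ for small $\sigma$.

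By continuity, a sufficiently small $b>0$ preserves both designs and leaves margin $\sigma$ at $\gamma=1$. There are finitely many hubs, so one $b$ works for all $o$. ∎

**Theorem 2.** *There are absolute constants $c,\bar\pi>0$ with the following property. Let $0<\sigma,\varepsilon\le c$ and $N\ge(\sigma\varepsilon)^{-2}$. There is a family of instances on one connected balanced graph with at most $N$ nodes such that:*

1. *each instance has $n=2$ and controllable pairs $(\tilde A_k,\tilde B_k)$, and satisfies Assumption 1 with $R=5$, $\sigma$ and $\bar\pi$;*
2. *the instances differ only in the matrices $C_k$, each initially known only to its own node;*
3. *every deterministic algorithm that solves Problem 1 on the family needs at least $c\log N/(\sigma\varepsilon)$ rounds on some instance.*

*This holds even if the nodes know the graph and exchange messages of unlimited size in both directions.*

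*Proof.* Use the instances $\mathcal I_o$, with $r$ maximal such that $30d^{2r+2}\le\sqrt N$. Since $\Lambda=\lfloor\nu^2/(100\sigma\varepsilon)\rfloor\le\sqrt N$, the graph has at most $N$ nodes. For small enough $c$, we also have $2r\Lambda\ge c\log N/(\sigma\varepsilon)$. The first two properties follow from the construction and Lemma 4.

Suppose that an algorithm solves all $\mathcal I_o$ within $2r\Lambda$ rounds, and run it on $\mathcal I_{\rm all}$. Any node $k$ is within distance $\Lambda+1$ of some hub $o$. The instances $\mathcal I_{\rm all}$ and $\mathcal I_o$ differ only at hubs whose distance from $o$ in $\mathcal G$ is at least $(r+1)(2\Lambda+2)$. These hubs are farther than $2r\Lambda$ from $k$ and from its in-neighbors.

Hence $k$ and its in-neighbors produce the same outputs on both instances. In particular, the copies at $k$ are consistent, $\mathcal A_k(Y_k)<0$, and

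$$\gamma^k\le\gamma_0+\varepsilon=(1+\nu)\gamma_0.$$

Since $k$ was arbitrary, the outputs form a design for $\mathcal I_{\rm all}$ of level at most $(1+\nu)\gamma_0$. This contradicts Lemma 3. ∎

**Remark 3.** Two-way communication cannot be dropped from Theorem 1. Consider the directed ring $1\to2\to\dots\to N\to1$ with $n=1$, $A=D_k=0$, $\bar D_k=\rho=1$, $\pi_k=100$ and small $B>0$.

If all $C_k^2=2$, then $F_k=0$ and $U_k=1.01$ give a design of level $2.02$. If $C_1^2$ is changed to $1$, then $F_k=0$, $U_1=0.51$ and $U_k=2$ for $k\ne1$ give level $3.03$. Both instances satisfy Assumption 1 with $R=4$ and a margin independent of $N$.

Let $\varepsilon=0.05$. In fewer than $N-1$ one-way rounds, node $N$ cannot distinguish the two instances. A correct deterministic algorithm would thus output $\gamma^N\le2.07$ and $\gamma^1\le3.08$ on the second one. The first and third blocks of (1) give $|F_k|<U_k/100$ and $0.99U_k<\gamma^kC_k^2/2-1$. Hence $U_1U_N<0.6<(1-F_1)^2$, which violates the second block at node $1$. So at least $N-1$ rounds are necessary.

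## V. Conclusion

Given an entry bound $R$, a feasibility margin $\sigma$ and two-way communication, cooperative $\mathcal H_\infty$ estimators can compute exactly feasible gains without any network-wide operation, at a level within $\varepsilon$ of the best $R$-bounded design. For fixed $n$, $R$ and $\bar\pi$, this takes $O(\log N/(\sigma\varepsilon))$ rounds. In the parameter range of Theorem 2, no deterministic algorithm has a better worst-case order. That lower bound concerns additive accuracy and uses directed graphs. We have not determined the optimal dependence on $n$, $R$ and $\bar\pi$, or the effect of finite precision.
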